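# A Tolerance Prevents Zigzagging in Gradient Projection Active-Set Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active-set methods that follow the projection of the negative gradient onto a working set of constraints, in a metric depending continuously on the point. Constraints may be released at any iteration, in any number, and by steps however short. We show that one safeguard suffices: a direction that leaves the active manifold must do so at a speed of at least a tolerance $\tau$.

Suppose the constraints are linear, possibly degenerate, the metric is Euclidean and the gradient is $L$-Lipschitz. For $\tau\le\epsilon$ and a standard linesearch, a direction of norm below $\epsilon$ occurs within $C(1+L\Delta/(\epsilon\tau))$ steps, where $\Delta$ is the decrease in the objective. This order is attained. The constant $C$ depends only on the constraint matrix and the linesearch parameters, and can be exponentially large.

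The same order holds for nonlinear constraints with independent active gradients, given Lipschitz data and a compact level set. In these settings, with independent active gradients, Rosen's method has complexity $O(\epsilon^{-2})$. It converges linearly on strongly convex problems with linear constraints.

## 1. Introduction

We study the nonlinear program

$$\textbf{NLP}\qquad \text{Minimize: } f(x) \tag{1}$$

$$\text{Subject to } c_i(x)=0,\quad i\in E \tag{2}$$

$$c_i(x)\ge 0,\quad i\in\{1,\dots,m\}\setminus E \tag{3}$$

where $f:R^n\to R$ is continuously differentiable, and the $c_i$ are nonconstant and twice continuously differentiable.

An active-set method holds some active constraints at zero, descends on the resulting manifold, and cuts the step short when another constraint is met. A step that is cut short may make arbitrarily little progress. Wolfe [16] showed that such steps can accumulate at a nonoptimal point. This is called zigzagging.

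Dembo and Sahi [5] sought a convergence theory for these methods comparable in simplicity to the Goldstein-Armijo theory of unconstrained descent. Their answer has three ingredients: gradient-related directions, enough minimization on a manifold before it is left, and sufficiently long steps when it is left. It gives no bound on the number of steps.

We give a different answer for the classical directions, which are gradient projections in a fixed or continuously varying metric. Neither the second nor the third ingredient has to be enforced. It suffices not to release constraints when all their multipliers are negligible, and the tolerance of the stopping test can serve for this purpose. The number of steps, short ones included, then has the order $\epsilon^{-2}$ of unconstrained steepest descent [4].

The closest earlier result is that of Du and Zhang [6], who proved convergence of Rosen's method [13] for linear constraints with independent active normals. We obtain complexity bounds and global rates, which to our knowledge are the first for that method. We also allow any choice of released constraints, degenerate polyhedra, variable metrics and nonlinear constraints.

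All of this rests on a geometric fact, Theorem 4.1. A path that approximately follows the projections of one vector onto the flats of a hyperplane arrangement can make only a bounded number of sharp turns. The bound is independent of the vector and of the offsets of the hyperplanes.

## 2. Background and Notation

Norms are Euclidean, and $g$ is the gradient of $f$.

**Definition 2.1 (Active set)**

*At a feasible point $x$, let $\mathcal A(x)=\{i: c_i(x)=0\}$. For an index set $W$, let $T_W(x)=\{d:\nabla c_i(x)^\top d=0,\ i\in W\}$.*

**Definition 2.2 (Regular point)**

*A feasible point is* **regular** *if its active constraints have linearly independent gradients there, or are all affine.*

Feasible points near a regular point are regular.

**Definition 2.3 (Optimal point)**

*A feasible point $x$ is* **optimal** *if $\chi(x)=0$, where*

$$\chi(x)=\min\Big\{\Big\|g(x)-\sum_{i\in\mathcal A(x)}\lambda_i\nabla c_i(x)\Big\| : \lambda_i\ge0\text{ for }i\notin E\Big\}.$$

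Optimality thus always means first-order optimality.

**Definition 2.4 (Projected direction)**

*Fix a symmetric positive definite matrix $B(x)$ depending continuously on $x$. The* **projected direction** *$d_W(x)$ minimizes $g(x)^\top d+\frac12 d^\top B(x)d$ over $d\in T_W(x)$.*

It satisfies $g^\top d_W=-d_W^\top Bd_W$. The choice $B=I$ gives Rosen's direction. For linear constraints and a continuous positive definite Hessian, $B=\nabla^2f$ gives the Newton direction on the working manifold.

## 3. A Framework without Manifold Minimization

Fix constants $0<\gamma<\beta<1$, $\Lambda\ge0$ and $\bar\alpha\in(0,\infty]$.

**Definition 3.1 (Steps)**

*Let $x_k$ be feasible, $E\subseteq W_k\subseteq\mathcal A(x_k)$ and $d_k=d_{W_k}(x_k)\ne0$. A* **step** *is a feasible $C^1$ arc $y(\alpha)$, $0\le\alpha\le\alpha_k$, from $x_k$ to $x_{k+1}$. We require that $\alpha_k>0$, that the constraints in $W_k$ vanish on the arc, and that*

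$$\|y'(\alpha)-d_k\|\le\Lambda\alpha\|d_k\|^2 . \tag{4}$$

*Its* **length** *is $s_k=\alpha_k\|d_k\|$. Following [5], we call it* **restricted** *if $W_k=\mathcal A(x_k)$, and* **relaxing** *otherwise.*

Condition (4) admits line segments, as well as the arcs obtained by moving along $d_k$ and smoothly restoring the working constraints. Consecutive steps of total length at most $r\le1/\Lambda$ stay within distance $2r$ of their starting point.

**Definition 3.2 (Acceptable steps)**

*Put $\phi(\alpha)=f(y(\alpha))$. A step is* **acceptable** *if both of the following hold.*

*(a) Either $\phi(\alpha_k)\le\phi(0)+\gamma\alpha_k\phi'(0)$, or $\alpha_k$ minimizes $\phi$ on $[0,\alpha_k]$.*

*(b) If the step is restricted, then $\phi'(\alpha_k)\ge\beta\phi'(0)$, or $\alpha_k\ge\bar\alpha$, or a new constraint is active at $x_{k+1}$.*

Goldstein-Armijo searches and exact searches are both included. No lower bound is placed on a relaxing step.

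**Algorithmic Framework**

> **START** from a feasible $x_0$.
>
> **FOR** $k=0,1,\dots$, until a stopping test is met:
>
> choose a working set $W_k$ for which a step exists;
>
> take an acceptable step to $x_{k+1}$.

**Definition 3.3 (Strength of a step)**

*The* **strength** *$\sigma_k$ of a restricted step is $\|d_k\|$. The strength of a relaxing step is the distance from $d_k$ to $T_{\mathcal A(x_k)}(x_k)$.*

The strength of a relaxing step is the speed at which it leaves the active manifold. It is known before the linesearch begins, and Section 5 relates it to the multipliers. In all cases $\sigma_k\le\|d_k\|$.

We work in the following settings.

- **(L)** The constraints are affine, $B=I$ and $\Lambda=0$. The set $X$ is the feasible region, and $g$ is Lipschitz on $X$ with a positive constant $L\ge1/\bar\alpha$.
- **(R)** The set $X$ is a compact set of regular feasible points.
- **(R+)** Setting (R) holds, and $g$ and $B$ are locally Lipschitz.

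The next proposition is proved in Section 4.

**Proposition 3.1 (A short stretch contains few strong steps)**

*In each setting there are constants $N$ and $\kappa>0$, and for each $\tau>0$ a number $r(\tau)>0$, such that the following hold for $0<r\le r(\tau)$.*

*(a) An acceptable step from $x_k\in X$ with $\|d_k\|\ge\tau$ reduces $f$ by at least $\kappa\|d_k\|\min(s_k,r)$.*

*(b) A sequence of consecutive acceptable steps of strength at least $\tau$, starting in $X$ and of total length at most $r$, has at most $N$ members.*

*In (L) we may take $\kappa=\gamma$ and $r(\tau)=c\tau/L$, where $N$ and $c>0$ depend only on the constraint matrix and $\beta$. In (R+) we may take $r(\tau)=c\tau$ for some $c>0$.*

**Theorem 3.1 (Complexity)**

*Let $0<\tau\le\epsilon$. Suppose that $K$ consecutive steps of the framework start from points of $X$, satisfy $\|d_k\|\ge\epsilon$ and $\sigma_k\ge\tau$, and together reduce $f$ by $\Delta$. In setting (L),*

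$$K\le C\Big(1+\frac{L\Delta}{\epsilon\tau}\Big), \tag{5}$$

*where $C$ depends only on the constraint matrix, $\gamma$ and $\beta$. In setting (R+), inequality (5) holds with $L$ replaced by $1$. The constant then depends on the problem, $B$, $X$ and the step parameters, but not on $\epsilon$, $\tau$ or the steps.*

**Proof:**

Put $r=r(\tau)$. By Proposition 3.1(b), any $N+1$ consecutive steps have total length greater than $r$. They therefore satisfy $\sum\min(s_k,r)\ge r$, and by part (a) they reduce $f$ by at least $\kappa\epsilon r$. Hence $K\le(N+1)(1+\Delta/(\kappa\epsilon r))$.

Q.E.D.

The next result needs no Lipschitz assumption, and its first assertion needs no rule for choosing the working sets.

**Theorem 3.2 (Global convergence)**

*Let $\bar x$ be a regular limit point of an infinite sequence generated by the framework. Then $\sigma_k\to0$ along some subsequence converging to $\bar x$. In particular, $\bar x$ is optimal if, for some $\theta>0$, the iterates near $\bar x$ satisfy*

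$$\sigma_k\ge\theta\chi(x_k). \tag{6}$$

**Proof:**

Suppose there is no such subsequence. Then there are $\tau,\rho>0$ such that $\sigma_k\ge\tau$ for all large $k$ with $\|x_k-\bar x\|\le\rho$. Take $\rho$ so small that the feasible points in this closed ball are regular, and let $X$ be the set of these points. Put $r=\min(r(\tau),\rho/4,1/\Lambda)$.

Consider a large $k$ with $\|x_k-\bar x\|\le\rho/2$. While the total length of the steps from $x_k$ onward is at most $r$, the iterates remain in $X$. By Proposition 3.1(b), there is a first step that takes the total beyond $r$. All steps up to and including that one start in $X$, so together they reduce $f$ by at least $\kappa\tau r$. This cannot happen for arbitrarily large $k$, since $f(x_k)$ decreases to $f(\bar x)$.

If (6) holds, then $\chi(x_k)\to0$ along a subsequence converging to $\bar x$. We may assume that the active set is constant along it, and hence contained in $\mathcal A(\bar x)$. With independent gradients the multipliers are bounded. With affine constraints the cone in Definition 2.3 is fixed and closed. In either case, passing to the limit gives $\chi(\bar x)=0$.

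Q.E.D.

**Corollary 3.1 (Rates)**

*Assume (L), and assume (6) for all $k$. Let the optimal value $f^*$ be finite, and put $\Delta_0=f(x_0)-f^*$.*

1. *At most $C(1+L\Delta_0/(\theta\epsilon)^2)$ steps are taken before $\chi(x_k)\le\epsilon$.*
2. *Suppose $\chi^2\ge2\nu(f-f^*)$ at the iterates, with $\nu>0$, as holds when $f$ is $\nu$-strongly convex. Then $f-f^*$ is halved within every $C(1+L/(\theta^2\nu))$ steps.*
3. *If $f$ is convex and the initial feasible level set is bounded, then $f-f^*\le\epsilon$ after $O(1/\epsilon)$ steps.*

*Statements 1 and 2 also hold in (R+), with $L$ replaced by $1$, if the iterates lie in $X$ and, for statement 2, the stated inequality holds.*

**Proof:**

For statement 1, use Theorem 3.1 with both thresholds equal to $\theta\epsilon$.

For the others, count the steps that start with $G/2<f-f^*\le G$. In case 2 they have $\chi^2\ge\nu G$, which gives the stated bound. In case 3 they have $\chi\ge G/(2D)$, where $D$ is the diameter of the level set, so they number at most $C(1+4LD^2/(\theta^2G))$. Now sum over $G=2^{-j}\Delta_0>\epsilon$.

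Q.E.D.

## 4. Why Strong Steps Cannot Accumulate

Fix unit vectors $a_1,\dots,a_m\in R^n$ and numbers $b_1,\dots,b_m$. For an index set $W$ put

$$F_W=\{x:a_i^\top x=b_i,\ i\in W\},\qquad V_W=\{x:a_i^\top x=0,\ i\in W\}.$$

We write $P_W$ for the orthogonal projector onto $V_W$, and $\Pi_S$ for that onto a general subspace $S$. Choose $H\ge1$ so that, for all $x$,

$$\operatorname{dist}(x,V_W)\le H\max_{i\in W}|a_i^\top x| \quad\text{for every }W, \tag{7}$$

$$\|\Pi_Sx\|\le H\max_{W\in\mathcal W}\|P_Wx\|\quad\text{whenever } S=\sum_{W\in\mathcal W}V_W . \tag{8}$$

An empty maximum is zero. Such an $H$ exists because each of these finitely many inequalities compares two seminorms with the same kernel.

Each inequality bounds the distance to an intersection of subspaces by the distances to its members. In (8) the members are the $V_W^\perp$. An invertible linear change of variables therefore multiplies $H$ by at most its condition number.

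**Definition 4.1 (Paths and turns)**

*A $(v,\eta)$-***path** *is a continuous curve $x(t)$ made of finitely many $C^1$ arcs of positive duration. Its $k$th arc lies in some $F_{W_k}$ and satisfies $\|\dot x-P_{W_k}v\|\le\eta$. A $\tau$-***turn** *is an index $k$ with $\|P_{W_k}v-P_{W_{k-1}}v\|\ge\tau$.*

Given a nonempty index set $J$, a **round** is a sequence of consecutive arcs whose working sets together cover $J$. A round meets every hyperplane indexed by $J$.

We first treat paths whose speed is bounded below.

**Lemma 4.1 (Fast paths make few rounds)**

*Let $0<\mu\le1$ and $M=2^m$, and put*

$$\rho_1=\frac1{32MH},\qquad \rho_2=\frac{\mu^2\rho_1^3}{64M},\qquad \eta=\frac{\mu^2\rho_2^2}{8}.$$

*Let $v$ be a unit vector. Consider a $(v,\eta)$-path in $V_J^\perp$ with $W_k\subseteq J$ and $\|P_{W_k}v\|\ge\mu$ for all $k$. The number of nonoverlapping rounds in it is at most*

$$R=4+\frac{8H}{\eta\mu^2}+\frac{64}{\mu^2\rho_1^3}.$$

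**Proof:**

Let $h$ be the minimum of $\max_{i\in J}|a_i^\top x-b_i|$ over $V_J^\perp$. Translate a minimizer to the origin, so that $|b_i|\le h$ for $i\in J$.

Put $\ell=v^\top x$. Since $\|\dot x\|\le2$,

$$\dot\ell\ge\mu^2-\eta\ge\mu^2/2\ge(\mu^2/4)\|\dot x\|.$$

Time therefore splits into a middle interval, where $|\ell|\le Hh/\eta$, and at most two outer intervals. All but at most four rounds lie within a single one of these intervals.

*The middle interval.* The first point of a round is at distance at least $h$ from some hyperplane that the round meets. So $\ell$ rises by at least $\mu^2h/4$ during the round. If $h>0$, the middle interval contains at most $8H/(\eta\mu^2)$ rounds. If $h=0$ it contains none, because $\ell$ is strictly increasing.

*An outer interval.* Here $\|x\|>Hh/\eta$. Put $u=x/\|x\|$ and $q=v^\top u$. On an arc with working set $W$, inequality (7) gives

$$\operatorname{dist}(u,V_W)\le\eta. \tag{9}$$

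Also by (7), every unit vector $u_0\in V_J^\perp$ has $|a_i^\top u_0|\ge1/H$ for some $i\in J$. Every round has an arc with $i\in W$, on which $|a_i^\top u|\le\eta$. Hence

$$\text{for each such }u_0,\text{ every round has a point with }\|u-u_0\|\ge\frac1{2H}. \tag{10}$$

Let $\Omega$ consist of the unit vectors $\pm P_{W_k}v/\|P_{W_k}v\|$. It has at most $2M$ elements. Put $D=\operatorname{dist}(u,\Omega)$. We show that $q$ increases when $u$ is away from $\Omega$.

On an arc with working set $W$, let

$$p=P_Wv,\qquad w_0=p-(p^\top u)u,\qquad w=\dot x-(\dot x^\top u)u=\|x\|\dot u.$$

Then $\|w-w_0\|\le\eta$ and $\|w\|\le2$. The norm of $w_0$ is $\|p\|$ times the sine of the angle between $p$ and $u$, so $\|w_0\|\ge\mu D/\sqrt2$. By (9),

$$v^\top w_0=\|w_0\|^2-(p^\top u)\,v^\top(I-P_W)u\ \ge\ \|w_0\|^2-\eta.$$

Thus $v^\top w\ge\mu^2D^2/2-2\eta$, and by the choice of $\eta$,

$$\dot q>0\quad\text{and}\quad\dot q\ge\frac{\mu^2D^2}{8}\|\dot u\|\qquad\text{whenever }D\ge\rho_2. \tag{11}$$

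Let $Z$ be the union of the intervals $[v^\top e-\rho_2,\ v^\top e+\rho_2]$ for $e\in\Omega$. Its measure is at most $4M\rho_2=\mu^2\rho_1^3/16$. By (11), $q$ is strictly increasing near any time at which $q\notin Z$. It follows that $q$ takes each value outside $Z$ at most once on the outer interval.

Now take a round, with initial value $u_0$ of $u$. By (10), $\|u-u_0\|$ takes every value in $[0,1/(2H)]$. Points with $D<2\rho_1$ account for values of total measure at most $8M\rho_1=1/(4H)$. The round therefore contains a point $u_1$ with $D\ge2\rho_1$.

Apply (10) to $u_1$. It shows that the round contains a piece joining $u_1$ to the boundary of the ball of radius $\rho_1$ about $u_1$, within that ball. On this piece $D\ge\rho_1$, so by (11) $q$ rises by at least $\mu^2\rho_1^3/8$.

Each round thus uses up values of $q$ outside $Z$ of measure at least $\mu^2\rho_1^3/16$. Since $|q|\le1$, each outer interval contains at most $32/(\mu^2\rho_1^3)$ rounds.

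Q.E.D.

**Theorem 4.1 (Bounded turning)**

*There are $N_0$ and $\delta\in(0,1/2]$, depending only on $m$, $n$ and $H$, such that for all $b$, $v$ and $\tau>0$, every $(v,\delta\tau)$-path has at most $N_0$ $\tau$-turns. Both $N_0$ and $1/\delta$ may be bounded by $(2H)^{O((m+n)^2)}$.*

**Proof:**

Take $\eta$ and $R$ from Lemma 4.1 with $\mu=(2H)^{-(n+1)}$. Put

$$\delta=\eta/2,\qquad Q=M+(M+1)(2R+1).$$

For a path, let $J=\bigcup_kW_k$ and $S=\sum_kV_{W_k}$. Call $|J|+\dim S$ its **rank**.

We prove by induction that a path of rank $j$ has fewer than $Q^j$ $\tau$-turns. A path of rank zero has none. For the inductive step, it suffices to cut any path that has a $\tau$-turn into at most $Q$ subpaths, each a single arc or of smaller rank.

*Normalization.* To find the cuts, replace $x$ by $(I-P_J)x$ and $v$ by $(\Pi_S-P_J)v$. Since $V_J\subseteq V_{W_k}\subseteq S$, each arc remains in its flat, and the same vector is subtracted from every $P_{W_k}v$. The velocity errors do not increase.

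The presence of a $\tau$-turn shows that the new $v$ has norm at least $\tau/2$. After rescaling time, we have a $(v,\eta)$-path in $V_J^\perp$ with $v\in S$ and $\|v\|=1$.

*Slow and fast arcs.* For $i=0,\dots,n+1$, put $t_i=(2H)^{-(i+1)}$. Let $S_i$ be the sum of those $V_{W_k}$ with $\|P_{W_k}v\|<t_i$. These $n+2$ subspaces are nested, so $S_i=S_{i+1}$ for some $i\le n$.

Put $t=t_i\ge\mu$. Call an arc **slow** if $\|P_{W_k}v\|<t$, and **fast** otherwise. Applying (8) to $S_{i+1}$ gives

$$\|\Pi_{S_i}v\|\le Ht_{i+1}=t/2 .$$

In particular $S_i\ne S$. Any subpath consisting of slow arcs therefore has smaller rank.

Put $\tilde v=v-\Pi_{S_i}v$. The function $\tilde v^\top x$ is constant on the whole flat $F_{W_k}$ of each slow arc. On a fast arc,

$$\tilde v^\top\dot x\ge\|P_{W_k}v\|^2-\tfrac t2\|P_{W_k}v\|-\eta\ge\mu^2/2-\eta>0.$$

So no fast arc can occur between two slow arcs with the same working set. There are consequently at most $M$ maximal runs of slow arcs, and at most $M+1$ maximal runs of fast arcs.

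*Cutting the fast runs.* From a fast run, repeatedly remove the shortest initial round. By Lemma 4.1 this can be done at most $R$ times. The remainder omits an index of $J$, and so does each removed round without its last arc. The run is thus cut into at most $2R+1$ subpaths, each a single arc or of smaller rank.

This gives at most $Q$ subpaths in all. Make the same cuts in the original path and apply the inductive hypothesis. Counting the junctions, there are at most $Q(Q^{j-1}-1)+Q-1<Q^j$ turns.

We may therefore take $N_0=Q^{m+n}$. Both $Q$ and $1/\delta$ are $(2H)^{O(m+n)}$.

Q.E.D.

**Remark 4.1**

Theorem 4.1 is analogous to the uniform bounds on billiard collisions of Sinai [15] and of Burago, Ferleger and Kononenko [2]. Quotients like $q$ appear in the slope lemmas of Du and Zhang [6]. Induction on the set of subspaces visited is familiar from work on products of projections [7, 11].

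**Proof of Proposition 3.1:**

*Local coordinates.* Near a regular point there is a $C^2$ diffeomorphism $\Phi$ in whose coordinates the constraints active at that point are affine. If they are already affine, take the identity. Otherwise use them as the first coordinates.

Take a small closed ball $U$ about the point on which the other constraints are inactive. For each subset $W$ of the active set at the center, $T_W(x)$ is the image of a fixed subspace under $\Phi'(x)^{-1}$. So $d_W$ is continuous on $U$, and in (R+) it is Lipschitz.

In (R), cover $X$ by the interiors of finitely many such balls. For small $r$, steps of total length at most $r$ that start in $X$ remain in one ball. All estimates below are uniform over these balls.

We write $\omega(r)$ for a common error bound that tends to zero with $r$. In (R+) it is $O(r)$. In (L) we use the identity chart on the whole feasible region, and $\omega(r)=Lr$. Let $b_0>0$ bound the eigenvalues of $B$ from below on the balls, with $b_0=1$ in (L).

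*The linesearch.* We have $-\phi'(0)\ge b_0\|d_k\|^2$. By (4),

$$|\phi'(\alpha)-\phi'(0)|\le\omega(r)\|d_k\|\qquad\text{when }\alpha\|d_k\|\le r .$$

Suppose that $\|d_k\|\ge\tau$ and that

$$\omega(r)<(1-\beta)b_0\tau,\qquad r<\bar\alpha\tau. \tag{12}$$

Then $\phi'(\alpha)<\beta\phi'(0)$ for these $\alpha$. Either alternative of Definition 3.2(a) now gives a decrease of at least $\gamma b_0\|d_k\|\min(s_k,r)$. This proves (a).

Moreover, a restricted step with $s_k\le r$ can satisfy only the last alternative of Definition 3.2(b). It enlarges the active set, so at most $m$ such steps occur in succession.

*The relaxing steps.* Consider a sequence of steps as in (b), starting at $x^\circ$. Put

$$G=B(x^\circ)^{1/2},\qquad \Psi=G\,\Phi'(x^\circ)^{-1}\Phi,\qquad v=-G^{-1}g(x^\circ).$$

In the coordinates $z=\Psi(x)$ the relevant constraints are affine. Scale their normals to unit length. Since $G\,\Phi'(x^\circ)^{-1}$ has bounded condition number, one value of $H$ serves for all $x^\circ$.

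We have $V_W=\Psi'(x)T_W(x)$ and $\Psi'(x^\circ)=G$. Definition 2.4 then gives $G\,d_W(x^\circ)=P_Wv$. By (4) and the continuity of $\Psi'$ and $d_W$, the images of the steps form a $(v,\omega(r))$-path.

Take a relaxing step other than the first step of the sequence. Let $\dot z^-$ and $\dot z^+$ be the incoming and outgoing velocities at its starting point. Since its strength is at least $\tau$,

$$\operatorname{dist}(\dot z^+,V_{\mathcal A(x_k)})\ge c_0\tau .$$

Here $c_0>0$ bounds the singular values of $\Psi'$ from below, and $c_0=1$ in (L).

Feasibility gives $a_i^\top\dot z^-\le0\le a_i^\top\dot z^+$ for every $i\in\mathcal A(x_k)$. Hence, by (7),

$$c_0\tau\le H\max_{i\in\mathcal A(x_k)}|a_i^\top\dot z^+|\le H\|\dot z^+-\dot z^-\| .$$

Put $\tau'=c_0\tau/(2H)$ and suppose that

$$\omega(r)\le\delta\tau'. \tag{13}$$

Then $\|P_{W_k}v-P_{W_{k-1}}v\|\ge2\tau'-2\omega(r)\ge\tau'$, so the step produces a $\tau'$-turn. By Theorem 4.1, there are at most $N_0+1$ relaxing steps. This proves (b) with $N=(N_0+2)(m+1)$.

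*The choice of $r(\tau)$.* Conditions (12) and (13) hold for all small $r$. In (L) they hold for $r\le c\tau/L$, where $c=\min\{(1-\beta)/2,\ \delta/(2H)\}$.

In (R+), projected directions at points of $X$ are bounded, and the proposition is vacuous when $\tau$ exceeds their bound. For the remaining $\tau$, a small fixed multiple of $\tau$ meets every requirement on $r$.

Q.E.D.

## 5. Relationship to Other Algorithms

Earlier theories mostly prevent zigzagging by adding a device to the method. Examples are $\epsilon$-active sets [17] and a compulsory long step before a release [3, 5]. More recent polyhedral methods use projections or subproblems over the whole feasible region [1, 8], or freeze the gradient during a chain of short steps [12]. Luenberger's rate for gradient projection [10] is asymptotic and concerns a fixed manifold. The methods below use none of these devices. We take $B=I$ unless stated otherwise.

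### Methods that test multipliers

Assume that the active gradients are linearly independent at every feasible point. Write $p=d_{\mathcal A(x)}(x)$, and define the multiplier estimates by

$$g(x)=-p+\sum_{i\in\mathcal A(x)}\lambda_i\nabla c_i(x).$$

The strength of a relaxing step with working set $W$ is $\|d_W-p\|$. This is the distance from $\sum_{i\in\mathcal A(x)\setminus W}\lambda_i\nabla c_i$ to the span of the gradients indexed by $W$. Therefore

$$\sigma\ge\zeta\max_{i\in\mathcal A(x)\setminus W}|\lambda_i|, \tag{14}$$

where $\zeta$ is the least singular value of the matrix of active gradients. In (L) it is bounded below in terms of the constraint matrix. In general it is bounded below on compact sets.

Releasing a single inequality with a negative multiplier always gives a direction pointing strictly into that constraint.

**Corollary 5.1 (The stopping tolerance suffices)**

*Assume independent active gradients. Assume also either (L) with $f$ bounded below, or (R+) with $X$ the initial feasible level set. Suppose a method in the framework obeys these rules:*

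1. *It stops when $\|p\|\le\epsilon$ and all inequality multipliers are at least $-\epsilon$.*
2. *It takes a restricted step only when $\|p\|>\epsilon$.*
3. *Each relaxing step releases at least one constraint with multiplier below $-\epsilon$.*

*Then it stops after $O(\epsilon^{-2})$ steps as $\epsilon\to0$, however its remaining choices are made.*

**Proof:**

By (14), every step has strength at least $\min(1,\zeta)\epsilon$. Apply Theorem 3.1.

Q.E.D.

Rosen's method [13, 14], in the form studied in [6], fixes a number $\xi>0$. Let $\lambda^-$ be the largest of $0$ and the numbers $-\lambda_i$, for $i\in\mathcal A(x)\setminus E$. At a nonoptimal point, the method takes a restricted step if $\|p\|>\xi\lambda^-$. Otherwise it releases a constraint attaining $\lambda^-$. We allow any acceptable steps.

**Corollary 5.2 (Rosen's method)**

*Assume independent active gradients, and fix any $\xi>0$. For linear or nonlinear constraints, every limit point of Rosen's method is optimal. The rates of Corollary 3.1 hold for it in the settings stated there.*

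**Proof:**

We have $\chi\le\|p\|+\Gamma\lambda^-$, where $\Gamma=\sum_i\|\nabla c_i\|$. At a restricted step this gives $\chi\le(1+\Gamma/\xi)\sigma$. At a relaxing step, (14) gives $\chi\le(\xi+\Gamma)\sigma/\zeta$. Thus (6) holds globally for affine constraints, and on each compact set in general.

Q.E.D.

### Steepest feasible descent on degenerate polyhedra

Let $d^s$ be the projection of $-g$ onto the cone of feasible directions. It equals $d_W$, where $W$ consists of the active constraints that it keeps at zero. Also

$$\chi^2=\|d^s\|^2=\|p\|^2+\|d^s-p\|^2.$$

Fix $0<\theta\le1/\sqrt2$. Use $d^s$ unless $\|d^s-p\|<\theta\|d^s\|$, and in that case use $p$. This rule satisfies (6) on every polyhedron, so Theorem 3.2 and Corollary 3.1 apply however small $\theta$ is. At $\theta=0$ it is the method that fails in Wolfe's example.

### Limits of the results

**Example 5.1 (The order in (5) is attained)**

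Let $\gamma\le1/2$ and $0<\tau\le\epsilon$. Put $s=9\tau/L$ and $w=s\tau/\epsilon$. On the strip $0\le x_1\le w$, take

$$f(x)=-\epsilon x_2-\tau(x_1-w/2)\cos(\pi x_2/s).$$

The Hessian has norm at most $(\pi+\pi^2/2)\tau/s\le L$.

Start at the origin and take maximal steps along $-g$. The directions are $((-1)^k\tau,\epsilon)$, and the iterates alternate between the two sides of the strip, at heights $ks$. Each step is relaxing, has strength $\tau$, and reduces $f$ by $\epsilon s$. It is acceptable because $\epsilon s\ge\gamma(s/\epsilon)(\tau^2+\epsilon^2)$.

After $K$ steps, therefore, $K=L\Delta/(9\epsilon\tau)$. The constraint matrix is the same for all values of the parameters.

**Example 5.2 (The constant can be exponential)**

For linear $f$ and $\bar\alpha=\infty$, we may let $L\to0$ in (5). Any sequence of steps of positive strength then has at most $C$ members. Nondegenerate simplex steps are steps of our framework. The Klee-Minty cube [9] therefore forces $C\ge2^n-1$ for its constraint matrix.

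In the other direction, Section 4 gives $C\le(2H)^{O((m+n)^2)}/(\gamma(1-\beta))$.

**Example 5.3 (A bounded metric is not enough)**

Minimize $-x_3$ subject to $x_1,x_2\ge0$ and $x_3\le2$. From $(1,0,0)$, take maximal steps along $(-2,1,1)$ and $(1,-2,1)$ alternately.

Each direction is a descent direction, so it equals $-B^{-1}g$ for one of two fixed positive definite matrices. Every step has strength $1$, yet the iterates converge to the nonoptimal point $(0,0,1)$. Our conclusions thus do not extend to the arbitrary gradient-related directions allowed in [5].

## 6. Summary and Conclusions

For gradient projections in a continuous metric, convergence at regular points is secured by a single test, made before the linesearch. A restricted direction must not be too small, and a relaxing direction must not leave the active manifold too slowly. Table 6.1 lists what follows when the test is (6) and the steps are acceptable.

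**Table 6.1 Consequences of the Test $\sigma_k\ge\theta\chi(x_k)$**

| Assumptions | Conclusion |
|---|---|
| $g$ and $B$ continuous | Regular limit points are optimal |
| (L), $f$ bounded below | $\chi\le\epsilon$ in $O(\epsilon^{-2})$ steps |
| (L), $f$ convex, bounded level set | $f-f^*\le\epsilon$ in $O(\epsilon^{-1})$ steps |
| (L), $f$ strongly convex | $f-f^*\le\epsilon$ in $O(\log(1/\epsilon))$ steps |
| (R+), iterates in $X$ | $\chi\le\epsilon$ in $O(\epsilon^{-2})$ steps |

These bounds describe the dependence on the accuracy, and their constants are far too large to predict running times. We do not know whether the constant in (5) can be bounded in terms of $m$, $n$ and the linesearch parameters alone.
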